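# The critical size of an independently sampled stochastic mesh

Claude

*Autonomous unpublished manuscript*

The stochastic mesh estimator of an American option price converges when the number $b$ of nodes per date grows and the number $T$ of exercise dates is fixed. We determine how $b$ must grow with $T$ when the nodes are sampled independently from nonrandom densities and the state is a Brownian motion of fixed dimension $n\ge2$, as in the multi-asset Black–Scholes model. The critical size is $T(\log T)^2$ for $n=2$ and $T^{n/2}\log T$ for $n\ge3$. At or below this order, no choice of densities removes the bias for a nonzero option with no early exercise premium and a continuous payoff of at most exponential growth. For a fixed continuous positive density $g$ and a continuous payoff with compact support, we find the exact limit at $\beta$ times the critical size. The estimator converges to the price of a different American option, whose payoff is inflated by a function of $\beta g$. In two dimensions the inflation factor is $\exp\{(2\pi\beta g)^{-1/2}\}$.

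## 1 Introduction

An American option is usually priced by restricting exercise to a grid of dates and then refining the grid. A simulation method thus has two parameters to increase, the number of dates and the sample size. Its cost depends on how the two must be linked.

In the basic stochastic mesh of Broadie and Glasserman (2004, Section 2), $b$ nodes are drawn independently at each date from a *mesh density*, and conditional expectations are replaced by likelihood-weighted averages over these nodes. Their Theorems 1 and 2 show that the estimator is biased high and, under moment conditions, converges for fixed $T$. Their Proposition 1 gives conditions on the densities under which the variance grows exponentially in $T$ for fixed $b$. These results leave open how large $b$ must be, how much a well-chosen density can help, and what the estimator computes when $b$ is too small.

Later work has concentrated on upper bounds for the error. Avramidis and Matzinger (2004) give a rate for fixed $T$, and Del Moral *et al* (2011) give nonasymptotic moment bounds. Kusuoka and Morimoto (2014) and Belomestny, Kaledin, and Schoenmakers (2020) let $T$ grow in the variant of the mesh built from simulated paths. For Brownian motion and truncated payoffs, the bound in the last paper is of order $T^{1+n/4}/\sqrt b$. Glasserman and Yu (2004) find critical sample sizes for regression methods, in terms of the number of basis functions. We know of no earlier result identifying the critical size of the independent mesh, or its limit at that size.

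In this paper we answer the three questions for Brownian motion in a fixed dimension $n\ge2$. We first prove a lower bound on the estimator's mean that holds for all nonrandom mesh densities, including those tailored to the payoff. We then show, for continuous positive densities and continuous payoffs with compact support, that this bound has the right order, and we compute the limit at the critical size. The limit is nonrandom and too large, so replicating the mesh does not reveal the error. The cause is early exercise: rare local shortages of nodes depress the estimated continuation value, and the dynamic program exploits them. Our results do not cover the path-generated "average density" mesh or the control variates of Broadie and Glasserman.

Several ideas come from other fields. A product of mesh weights, summed over paths, is the partition function of a directed polymer. Dimension two is marginal for polymers (Caravenna, Sun, and Zygouras, 2017), and Cosco, Nakajima, and Zeitouni (2025) study the maximum of the partition functions there. The lifting of a random surface by a wall is known as entropic repulsion; see Bolthausen, Deuschel, and Giacomin (2001), and, for dynamics with additive noise, Ferrari *et al* (2004) and Deuschel and Nishikawa (2007). Here the payoff acts as the wall. Our proofs adapt the lower-tail argument of Janson (1990), the change of environment used for polymers by Lacoin (2010), and the multiscale second moment method described by Kistler (2015).

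Section 2 describes the estimator. Section 3 gives the lower bound and Section 4 the limit theorem. All proofs are in the Appendix.

## 2 The mesh estimator

Let $B$ be a standard Brownian motion in $\mathbb R^n$, $n\ge2$, with $B_0=0$. Let $h:[0,1]\times\mathbb R^n\to[0,\infty)$ be a continuous discounted payoff. The American price is

$$Q(h)=\sup_{\tau\le1}E[h(\tau,B_\tau)],$$

the supremum being over stopping times.

The mesh uses the dates $t/T$, $t=0,\dots,T$. For $t\ge1$, *layer* $t$ consists of nodes $X_t(1),\dots,X_t(b)$ drawn from a nonrandom, strictly positive density $g_t$. All nodes are independent. With $f$ the transition density of $B$ over time $1/T$, start from $\hat Q(T,x)=h(1,x)$ and set

$$\hat Q(t,x)=\max\Big\{h(t/T,x),\ \frac1b\sum_{j=1}^b\frac{f(x,X_{t+1}(j))}{g_{t+1}(X_{t+1}(j))}\,\hat Q(t+1,X_{t+1}(j))\Big\}.\tag{1}$$

The mesh estimator is $\hat Q=\hat Q(0,0)$. The weights are unchanged by a smooth invertible change of state variables, so this setting includes $n$ lognormal assets with a nonsingular covariance matrix.

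We define the *critical size* by

$$\kappa=T^{n/2}L,\qquad L=\begin{cases}(\log T)^2,&n=2,\\ \log T,&n\ge3.\end{cases}\tag{2}$$

## 3 A lower bound for all mesh densities

The first result says that a mesh of size $O(\kappa)$ always reports an early exercise premium.

**THEOREM 1 (Bias under any mesh density)** *Suppose that $h$ is continuous, that $h(s,x)\le Ce^{C|x|}$ for some $C$, and that $h(1,\cdot)$ is not identically zero. There is a $c>0$, depending only on $n$ and $h$, with the following property. For each $\beta\ge1$ and all sufficiently large $T$,*

$$E[\hat Q]\ \ge\ E[h(1,B_1)]+c\,\beta^{-1/2}\tag{3}$$

*for every $b\le\beta\kappa$ and every choice of the densities $g_1,\dots,g_T$.*

The densities may depend on $T$, $b$, and $h$, and they need no regularity. When $h(s,B_s)$ is a submartingale, the true price is $E[h(1,B_1)]$ and (3) is a lower bound on the bias. An example is the max-call on assets without dividends, at a nonnegative interest rate.

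## 4 The limit at the critical size

### 4.1 The inflation factor

Let $W$ be a random walk in $\mathbb R^n$ with standard normal steps and $W_0=0$. A *profile* is a finite sequence $a=(a_1,\dots,a_\ell)$ of measurable functions $a_i:\mathbb R^n\to[0,1]$, each equal to one outside a bounded set. One should think of $a_i$ as the fraction of the expected nodes actually present $i$ dates ahead. With $\psi(v)=v\log v-v+1$, put

$$J(a)=\sum_i\int\psi(a_i(w))\,dw,\qquad S(a)=E\prod_i a_i(W_i),\qquad \sigma(r)=\inf_{J(a)\le r}S(a).\tag{4}$$

Thus $J$ measures how unlikely a shortage is, and $S$ is the fraction of value that survives it. For $0<\gamma<\infty$, define

$$\Lambda(\gamma)=\begin{cases}\exp\{(2\pi\gamma)^{-1/2}\},&n=2,\\ 1/\sigma(1/\gamma),&n\ge3,\end{cases}\tag{5}$$

and set $\Lambda(\infty)=1$.

**PROPOSITION 1** *On $(0,\infty)$ the function $\Lambda$ is finite, continuous, nonincreasing, and greater than one. It tends to infinity as $\gamma\to0$. As $\gamma\to\infty$, $\Lambda(\gamma)-1\sim c_n\gamma^{-1/2}$, where $c_2^2=1/(2\pi)$ and $c_n^2=2(4\pi)^{-n/2}\zeta(n/2)$ for $n\ge3$, with $\zeta$ the Riemann zeta function.*

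### 4.2 The limit theorem

**THEOREM 2 (Mesh estimator limit)** *Let $h$ be continuous with compact support. Let $g_t=g(t/T,\cdot)$, where $g$ is continuous and strictly positive on $[0,1]\times\mathbb R^n$. If $T\to\infty$ and $b/\kappa\to\beta\in(0,\infty]$, then*

$$E\big|\hat Q-Q(H)\big|\to0,\qquad\text{where } H(s,x)=h(s,x)\,\Lambda(\beta g(s,x)).\tag{6}$$

**COROLLARY 1 (Critical size)** *Let $g$ and $h$ be as in Theorem 2, with $h$ not identically zero. Then $\hat Q\to Q(h)$ in $L^1$ if and only if $b/\kappa\to\infty$. If $b/\kappa\to0$, then $E[\hat Q]\to\infty$.*

For example, let $n=2$ and let $g$ equal a constant $g_0$ on the support of $h$. The mesh then overprices by exactly the factor $\exp\{(2\pi\beta g_0)^{-1/2}\}$ in the limit. The overpricing is about 49% at $\beta g_0=1$ and 4% at $\beta g_0=100$.

By Proposition 1, the limiting bias in (6) is $O(\beta^{-1/2})$ for large $\beta$. Theorem 1 is therefore sharp in both $\kappa$ and $\beta$. Both theorems apply, for instance, to $h(s,x)=e^{ns/2}\prod_i\cos(x_i)\mathbf 1\{|x_i|\le\pi/2\}$, for which $h(s,B_s)$ is a submartingale.

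*Remark:* The marginal density of $B$ is singular at time zero. But if $h$ vanishes up to some time $s_0>0$, then $E[\hat Q]$ does not depend on the densities used up to $s_0$. For such $h$, Theorem 2 gives $E[\hat Q]\to Q(H)$ for the marginal density too.

Here is an informal account of the constant for $n=2$. A square whose side is one step's standard deviation holds about $m=\gamma(\log T)^2$ nodes, where $\gamma=\beta g$. The layer $r$ dates ahead contributes $1/(4\pi rm)$ to the variance of the logarithm of a continuation value. A drop by the factor $e^{-\eta}$ therefore has probability about $T^{-2\pi\gamma\eta^2}$. A path has $T$ chances to meet such a drop, so the relevant $\eta$ solves $2\pi\gamma\eta^2=1$. Exercise at these drops adds value until typical continuation values reach $e^\eta h$.

## 5 Conclusions

For a fixed mesh size, the work in (1) is linear in the number of dates. For the options discussed after Theorem 1, however, the bias cannot vanish unless $b/\kappa\to\infty$, whatever nonrandom densities are used. Direct evaluation of (1) then takes more than order $T^{n+1}L^2$ operations, compared with $T^{n+1}$ for a binomial lattice with $T$ steps. In the setting of Theorem 2, a mesh of critical size gives a stable answer to the wrong pricing problem.

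We have not treated dimension one or the low-biased path estimator, and we have not found the exact limit for payoffs without compact support. Our results are asymptotic, and we make no claim about the accuracy of (6) for small $T$.

## Appendix

We measure space in units of one step. Put $W_t=\sqrt T B_{t/T}$ and $h_t(y)=h(t/T,y/\sqrt T)$, and define $H_t$ likewise. Let $p_r$ be the $N(0,rI)$ density and $P$ convolution with $p_1$. Write $\|\cdot\|$ for the norm of $L^2(\mathbb R^n)$ and $\|\cdot\|_q$ for the $q$-norm of a random variable. Set

$$G_\ell=\sum_{r=1}^\ell\|p_r\|^2=\sum_{r=1}^\ell(4\pi r)^{-n/2}.$$

This is of exact order $L/\log T$ for $\lfloor\sqrt T\rfloor\le\ell\le2T$. Constants $C$ do not depend on $T$.

The rescaled nodes $y_j=\sqrt TX_t(j)$ have intensity $m_t(y)=bT^{-n/2}g_t(y/\sqrt T)$. Define

$$\xi_t=\sum_j\frac{\delta_{y_j}}{m_t(y_j)},\qquad \hat P_t\varphi(y)=\int p_1(w-y)\varphi(w)\,\xi_t(dw),\qquad Z_{t,e}=\hat P_{t+1}\cdots\hat P_e,\tag{7}$$

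with $Z_{t,t}$ the identity. The $\xi_t$ are independent, and each has Lebesgue measure as its mean. Recursion (1) becomes $\hat Q_t=\max(h_t,\hat P_{t+1}\hat Q_{t+1})$. The function $\hat Q_t$ depends only on layers after $t$, so $u_t=E\hat Q_t$ satisfies $u_t\ge\max(h_t,Pu_{t+1})$.

**Comparison over a block.** Fix a date $e$ and a nonrandom function $\varphi$ with $0\le\varphi\le u_e$. Given the layers up to $e$, $\hat Q_t$ is a convex increasing function of $\hat Q_e$. By Jensen's inequality, replacing $\hat Q_e$ by $\varphi$ cannot increase its mean. Subtracting $Z_{t,e}\varphi$ from the resulting recursion gives

$$u_t\ge P^{e-t}\varphi+EY_t,\qquad Y_e=0,\quad Y_r=\max\{h_r-Z_{r,e}\varphi,\ \hat P_{r+1}Y_{r+1}\}\ge0.\tag{8}$$

**Thinning.** Fix $(t,y)$ and functions $a_1,\dots,a_\ell$ with values in $[0,1]$. In integrals against $m_{t+i}$, $a_i$ stands for $a_i(\cdot-y)$. Put $\bar a_i=b^{-1}\int a_im_{t+i}$ and suppose $\bar a_i\ge1/2$.

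The *thinned law* $\tilde{\mathbb P}$ draws layer $t+i$ from the density $a_im_{t+i}/(b\bar a_i)$, leaving the formulas (7) unchanged. Its likelihood ratio $\Phi$ is the product of $a_i/\bar a_i$ over the nodes of these layers. For $e\ge t+\ell$ and $\varphi\ge0$, independence gives

$$\tilde E\,Z_{t,e}\varphi(y)=E\Big[\varphi(y+W_{e-t})\prod_i\frac{a_i(W_i)}{\bar a_i}\Big],\qquad E\Phi^2\le\exp\Big(4\sum_i\int(1-a_i)^2m_{t+i}\Big).\tag{9}$$

The contribution of layer $t+i$ to $\log\Phi$ has $\tilde{\mathbb P}$-mean $\bar a_i^{-1}\int(a_i\log a_i)m_{t+i}-b\log\bar a_i$. On $[0,1]$ we have $|v\log v|\le1-v$ and $v\log^2v\le(1-v)^2\le2\psi(v)$. Hence this contribution has

$$\text{mean }\int\psi(a_i)m_{t+i}+O\big(b(1-\bar a_i)^2\big),\qquad\text{variance at most }4\int\psi(a_i)m_{t+i}.\tag{10}$$

Finally, suppose $a_i=1-\lambda p_i$. The sum $\sum_i\lambda p_i(W_i)$ has mean $\lambda G_\ell$ and is at most $2^{n/2}\lambda G_\ell$, so

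$$E\prod_ia_i(W_i)\le1-\lambda G_\ell+2^{n/2}(\lambda G_\ell)^2.\tag{11}$$

**Proof of Theorem 1:** Let $v_t=P^{T-t}h_T$ and $\Delta=u_0(0)-v_0(0)$. The process $(u_t-v_t)(W_t)$ is a nonnegative supermartingale, so its mean is at most $\Delta$. Choose $h_*>0$ and a closed ball $A$ on which $h_*<h(1,\cdot)<2h_*$. Put $5q=\mathbb P(B_1\in A)$.

Take $\ell=\lfloor\sqrt T\rfloor$, $\theta=\theta_0\beta^{-1/2}$, and $a_i=1-\theta p_i/G_\ell$. If $\theta_0$ is small, then $a_i\ge1/2$, and (11) gives $E\prod a_i(W_i)\le1-\theta/2$. We suppose that $\Delta\le q\theta h_*/4$ and obtain a contradiction for large $T$. All estimates below are uniform in $b$ and the densities.

Consider a date $t=T-k\ell$ with $1\le k\le T^{1/4}$. For thinning at $(t,y)$, put

$$I(y)=\sum_i\int(1-a_i)^2m_{t+i},\qquad N(y)=\sum_i(1-\bar a_i).$$

The density of $W_t$ is at most $T^{-n/2}$, and $\int m_{t+i}=b$. Therefore

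$$EI(W_t)\le\frac{b\theta^2}{T^{n/2}G_\ell}\le C\theta_0^2\log T,\qquad EN(W_t)\le\frac{\theta\ell}{T^{n/2}G_\ell}\to0,$$

where $C$ depends only on $n$. Decrease $\theta_0$ so that $C\theta_0^2\le q/32$. By Markov's inequality, with probability at least $q$ the point $y=W_t$ satisfies

$$y\in\sqrt TA,\qquad I(y)\le\tfrac1{32}\log T,\qquad N(y)=o(1),\qquad P^\ell(u_{t+\ell}-v_{t+\ell})(y)\le\Delta/q.$$

Fix such a $y$. Continuity and the growth bound give $h_*\le h_t(y)\le2h_*$ and $E|h_T(y+W_{T-t})-h_t(y)|=o(1)$. By (9),

$$\tilde E\,Z_{t,t+\ell}u_{t+\ell}(y)\le(1-\theta/2)h_t(y)+\Delta/q+o(1).$$

Thus $Y=(h_t(y)-Z_{t,t+\ell}u_{t+\ell}(y))^+$ has $\tilde EY\ge\theta h_*/8$. Also $Y\le2h_*$, so the Cauchy–Schwarz inequality and (9) give

$$(\tilde EY)^2\le EY^2\,E\Phi^2\le2h_*T^{1/8}EY.$$

It follows from (8) that

$$Eu_t(W_t)\ge Eu_{t+\ell}(W_{t+\ell})+q\theta^2h_*T^{-1/8}/128.$$

Summing over $k$ shows that $\Delta$ is at least a constant times $T^{1/8}$, which is the contradiction. Hence (3) holds with $c=q\theta_0h_*/4$. □

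**Proof of Proposition 1:** Only $n\ge3$ needs proof, and then $G_\infty<\infty$. Clearly $\sigma$ is nonincreasing and $\sigma(r)<1$ for $r>0$. Taking $a_1=0$ on a large ball shows that $\sigma(r)\to0$ as $r\to\infty$.

If $J(a)\le r$, the Cauchy–Schwarz inequality gives

$$E\sum_i(1-a_i(W_i))\le\sqrt{2rG_\infty}.\tag{12}$$

For $0<\theta<1$, the profile $1-\theta(1-a)$ costs at most $\theta r$ by convexity. By (12), its value of $S$ exceeds $S(a)$ by at most $(1-\theta)\sqrt{2rG_\infty}$. This proves continuity.

For positivity, give $W_1$ the uniform density $\nu$ on a ball. The bound (12) becomes $(2r\sum_{i\ge0}\|P^i\nu\|^2)^{1/2}$. Since $\|P^i\nu\|\le\min(\|\nu\|,\|p_i\|)$, this is less than $1/2$ for a large enough ball. As $p_1\ge c\nu$ for some $c>0$, we get $\sigma(r)\ge c/2$.

By (12), $1-\sigma(r)\le\sqrt{2rG_\infty}$. Truncations of $a_i=1-\lambda p_i$ cost at most $(1+O(\lambda))\lambda^2G_\infty/2$, so (11) gives the matching lower bound as $r\to0$. Finally, $2G_\infty=c_n^2$. □

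We prove Theorem 2 through four lemmas. The first three bound the probability of a low continuation value. The fourth shows that low values occur often enough.

**LEMMA 1** *Let $1\le k\le e\le2T$, and suppose that $m_t\ge m_*>G_{2T}$ on a set $D$ for $k\le t\le e$. Let $d_k,\dots,d_e$ be nonnegative functions vanishing off $D$. Starting from $V_{e+1}=\hat V_{e+1}=0$, define*

$$V_t=d_t+\mathbf 1_DPV_{t+1},\qquad\hat V_t=d_t+\mathbf 1_D\hat P_{t+1}\hat V_{t+1},$$

*and suppose all $V_t\le M$. For a bounded integrable $\rho\ge0$, let $F=\int\rho\hat V_k\,d\xi_k$ and $\mu=EF=\int\rho V_k$. Then for $z>0$,*

$$\mathbb P(F\le\mu-z)\le e^{-z^2/(2v)},\qquad v=\frac{M^2}{m_*-G_{2T}}\sum_{r=0}^{e-k}\|P^r\rho\|^2.$$

**Proof of Lemma 1:** The variable $F$ is a sum of nonnegative weights over *chains* of nodes, one from each of the layers $k,\dots,t$, for $k\le t\le e$. As a function of a single layer it has the form $\text{const}+\sum_j\varphi(y_j)$ with $\varphi\ge0$. For $\lambda\ge0$,

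$$\Big(1-b^{-1}\!\int(1-e^{-\lambda\varphi})m_t\Big)^b\le\exp\Big(-\int(1-e^{-\lambda\varphi})m_t\Big).$$

So replacing each layer in turn by a Poisson process of intensity $m_t$ can only increase $Ee^{-\lambda F}$. We make this replacement.

We use two facts about Poisson processes (Last and Penrose, 2017, Theorems 4.4 and 20.4). By the Mecke formula, an expected sum over tuples of distinct points is an integral against the intensity, with the tuple added to the process. By the Harris inequality, bounded decreasing functions of the process have nonnegative covariance.

Let $\Pi$ be the mean measure of the weighted chains; its total mass is $\mu$. Let $F_\omega$ be the increase in $F$ when the nodes of a chain $\omega$ are added. Both $F$ and $F_\omega$ are increasing functions of the process. Hence

$$E[Fe^{-\lambda F}]=\int E[e^{-\lambda F-\lambda F_\omega}]\,\Pi(d\omega)\ge E[e^{-\lambda F}]\Big(\mu-\lambda\int EF_\omega\,\Pi(d\omega)\Big).$$

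The last integral is the expected weight of pairs of chains that share a node. Classify the pairs by the dates $t_1<\dots<t_j$ of their shared nodes. Each shared node is integrated against $dy/m_t(y)$ on $D$, and every other node against $dy$. After the last shared node, each chain contributes at most $M$. The integral is thus at most

$$M^2\sum_{j\ge1}\ \sum_{t_1<\dots<t_j}\frac{\|P^{t_1-k}\rho\|^2}{m_*}\prod_{i=2}^j\frac{\|p_{t_i-t_{i-1}}\|^2}{m_*}\le v.$$

Integrating in $\lambda$ gives $\log Ee^{-\lambda F}\le-\lambda\mu+\lambda^2v/2$. Markov's inequality with $\lambda=z/v$ completes the proof. □

For a date $t$, a point $y$, and a set $D$, define the *forward densities*

$$\rho_1(w)=p_1(w-y),\qquad\rho_{r+1}(w)=\int_D\rho_r(x)p_1(w-x)\,\xi_{t+r}(dx).\tag{13}$$

They satisfy $E\rho_r\le p_r(\cdot-y)$. They also satisfy $Z_{t,t+r}\varphi(y)\ge\int\rho_r\varphi\,d\xi_{t+r}$ for $\varphi\ge0$.

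**LEMMA 2** *Fix $q\ge2$. Suppose the intensities in (13) are at least $m_*$ on $D$, and $G_{2T}/m_*$ is small enough in terms of $q$ and $n$. Then $\|\rho_r(w)\|_q\le2p_r(w-y)$ for all $w$ and all $r\le2T$.*

**Proof of Lemma 2:** We use induction on $r$. Iterating (13) gives

$$0\le\rho_{r+1}(w)\le p_{r+1}(w-y)+\sum_{i=1}^r\int_D\varphi_i(x)\,(\xi_{t+i}(dx)-dx),$$

where $\varphi_i(x)=\rho_i(x)p_{r+1-i}(w-x)$. The summands $N_i$ are martingale differences. Each is, conditionally, a sum of independent centered variables. The inequalities of Burkholder and Rosenthal (Hall and Heyde, 1980, Theorems 2.10 and 2.12) give

$$\Big\|\sum_iN_i\Big\|_q^2\le C\sum_i\|N_i\|_q^2,\qquad E|N_i|^q\le CE\Big[\Big(\int\frac{\varphi_i^2}{m_*}\Big)^{q/2}+\int\frac{\varphi_i^q}{m_*^{q-1}}\Big].$$

By the induction hypothesis, $\|\varphi_i(x)\|_q\le2p_{r+1}(w-y)\pi_i(x)$, where $\pi_i$ is a Gaussian bridge density. It satisfies $\sup\pi_i\le C\min(i,r+1-i)^{-n/2}\le m_*$. Minkowski's inequality yields

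$$\|N_i\|_q\le Cp_{r+1}(w-y)(\sup\pi_i/m_*)^{1/2}.$$

Since $\sum_i\sup\pi_i\le CG_{2T}$, the induction closes. □

In the next two lemmas, the assumptions of Theorem 2 hold with $\beta<\infty$. We extend $g$ and $H$ beyond time one by their values at time one, and add independent layers up to date $2T$. If $(t/T,y/\sqrt T)\to(s,x)$, we write $\gamma=\beta g(s,x)$. The intensity is then $(1+o(1))\gamma L$, uniformly within $o(T)$ dates of $t$ and distance $o(\sqrt T)$ of $y$. For $n=2$ we put $\eta=(2\pi\gamma)^{-1/2}$.

**LEMMA 3** *Let $(t/T,y/\sqrt T)\to(s,x)$ with $t\le T$. Fix $0<z<1/\Lambda(\gamma)$ and $\delta>0$. There are $\ell=o(T)$ and a function $\rho\ge0$, determined by layers $t+1,\dots,t+\ell$, such that*

$$Z_{t,t+\ell+1}\varphi(y)\ge\int\rho\varphi\,d\xi_{t+\ell+1}\qquad\text{for all }\varphi\ge0.$$

*The function $\rho$ is supported within distance $o(\sqrt T)$ of $y$. With probability $1-o(1/T)$,*

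$$\int\rho\ge z,\qquad\sum_{r=0}^{2T}\|P^r\rho\|^2\le\frac{\delta L}{\log T}.$$

**Proof of Lemma 3:** *The case $n\ge3$.* Translate $y$ to the origin and put $m=\gamma\log T$. Fix $\ell$ with $\sum_{r>\ell}\|p_r\|^2\le\delta$. By Proposition 1, there are $r_0>1/\gamma$ and $\varepsilon>0$ with $(1-\varepsilon)(\sigma(r_0)-\varepsilon)\ge z$.

Take a fixed cube $D$ containing $W_1,\dots,W_{\ell+1}$ with probability at least $1-\varepsilon$, and divide it into finitely many small cubes $A$. Let $N_i(A)$ count the nodes of layer $t+i$ in $A$. Define a random profile by

$$a_i=\min\{1,N_i(A)/(m|A|)\}\ \text{ on }A,\qquad a_i=1\ \text{ off }D.$$

Then $\xi_{t+i}(A)\ge(1-o(1))\int_Aa_i$. The function $\log p_1$ is uniformly continuous on bounded sets. So, for a fine enough partition and large $T$, $\rho_{\ell+1}$ dominates

$$\rho(w)=(1-\varepsilon)\mathbf 1_D(w)\int_{D^\ell}p_1(w-w_\ell)\prod_{i=1}^\ell p_1(w_i-w_{i-1})a_i(w_i)\,dw_i,\qquad w_0=0.$$

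As $\rho\le p_{\ell+1}$, the bound on the sum of norms holds. Also $\int\rho\ge(1-\varepsilon)(S(a)-\varepsilon)$, which is at least $z$ when $J(a)\le r_0$.

The random profile has only $(\log T)^{O(1)}$ possible values. For a fixed value $a'$,

$$E\prod_{i,A}a_i'(A)^{N_i(A)}\le\exp\Big(-\sum_{i,A}(1-a'_i(A))EN_i(A)\Big),$$

with $0^0=1$. Markov's inequality gives $\mathbb P(a=a')\le e^{-mJ(a')+o(m)}$, uniformly in $a'$. Thus $\mathbb P(J(a)>r_0)\le T^{-\gamma r_0+o(1)}=o(1/T)$.

*The case $n=2$.* Fix $z<z'<e^{-\eta}$ and a large integer $K$. Put $\ell_0=0$, $\ell_k=\lfloor T^{k/K}\rfloor$ for $k\ge1$, and $\ell=\ell_{K-1}$. In (13), let $D$ be the ball of radius $T^{1/2-1/(4K)}$ about $y$. Write $\rho^{(k)}=\rho_{\ell_k+1}$ and $z_k=\int\rho^{(k)}$, so that $z_0=1$. Let $\mathcal F_k$ be generated by the layers up to $t+\ell_k$.

With probability $1-o(1/T)$, for all the relevant $k$,

$$\|\rho^{(k)}\|^2\le\frac{T^{1/K^2}}{\ell_k+1},\qquad z_k-E[z_{k+1}\mid\mathcal F_k]\le\frac1T,\qquad\int_{D^c}\rho^{(k)}\le\frac1T.\tag{14}$$

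The first bound follows from Lemma 2 with $q=4K^2$ and the inequalities of Minkowski and Markov. The other two quantities are nonnegative, with means at most the probability that $y+W$ leaves $D$ within $\ell+1$ steps. That probability is smaller than every power of $1/T$.

We have $\|P^r\rho^{(k)}\|^2\le\min\{\|\rho^{(k)}\|^2,z_k^2/(4\pi r)\}$. Splitting the sum at $r=(\ell_k+1)T^{-1/K^2}$, the first bound in (14) gives, for $N>\ell_k$,

$$\sum_{r=0}^N\|P^r\rho^{(k)}\|^2\le2+\frac{z_k^2}{4\pi}\Big(1+\log\frac{NT^{1/K^2}}{\ell_k+1}\Big).\tag{15}$$

For $k=0$ this bound holds by direct computation.

Call stage $k\le K-2$ *regular* if $z_k\ge z'$ and (14) holds at $k$. This event belongs to $\mathcal F_k$. Put $x_k=(1-z_{k+1}/z_k)^+$ at regular stages and $x_k=0$ otherwise. Apply Lemma 1 conditionally on $\mathcal F_k$, with $\rho=\rho^{(k)}$ and the single source $d_{t+\ell_{k+1}}=\mathbf 1_D$. Then $F=z_{k+1}$ and $M=1$. By (15), for fixed $w\ge0$,

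$$\mathbb P(x_k\ge w\mid\mathcal F_k)\le T^{-\vartheta Kw^2+o(1)},\qquad\vartheta=\frac{1}{\eta^2(1+1/K)}.$$

The part of $[0,1]^{K-1}$ where $\vartheta K\sum x_k^2>1+1/K$ is covered by finitely many sets $\{x_k\ge w_k\text{ for all }k\}$ with $\vartheta K\sum w_k^2>1$. Successive conditioning shows that each has probability $o(1/T)$. Hence, with probability $1-o(1/T)$,

$$\sum_kx_k^2\le(1+1/K)^2\eta^2/K,\qquad\text{and so}\qquad\sum_kx_k\le(1+1/K)\eta.$$

For large $K$ this implies $\prod(1-x_k)\ge\exp(-\sum x_k-\sum x_k^2)>z'$. On (14), induction now shows that every stage is regular and that $z_{K-1}\ge z'$.

On this event, let $\rho$ be $\mathbf 1_D\rho^{(K-1)}$ scaled down to mass $z$. Otherwise let $\rho=0$. The argument for (15) bounds the required sum by $O(1)+(\log T)/(2\pi K)$, which is at most $\delta\log T$ for large $K$ and $T$. □

**LEMMA 4** *If $(t_0/T,y_0/\sqrt T)\to(s,x)$ with $s<1$, then $\liminf u_{t_0}(y_0)\ge H(s,x)$.*

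**Proof of Lemma 4:** By homogeneity in $h$, it suffices to assume $h(s,x)>1$ and prove $\liminf u_{t_0}(y_0)\ge c$ for each $0<c<\Lambda(\gamma)$.

We will choose $\alpha>0$ and a block length $\ell$. Put $R=T^{1/2-\alpha/4}$ and $N=\lfloor T^{1-\alpha}/\ell\rfloor$, and let $A$ be the ball of radius $R$ about $y_0$. For large $T$, the payoff is at least one within distance $3R$ of $y_0$ at dates $t_0,\dots,t_0+N\ell$. We show below that, for each block $[t,e]=[t_0+i\ell,t_0+(i+1)\ell]$ with $0\le i<N$,

$$u_t\ge P^\ell\varphi+\delta_T\ \text{ on }A\qquad\text{whenever }0\le\varphi\le\min(c,u_e),\tag{16}$$

where $N\delta_T\to\infty$.

This implies the lemma. Put $\chi_N=\mathbf 1_A$ and $\chi_i=\mathbf 1_AP^\ell\chi_{i+1}$. Backward induction with (16) gives $u_{t_0+i\ell}\ge\min\{c,(N-i)\delta_T\}\chi_i$. Moreover $\chi_0(y_0)\to1$, because $N\ell=o(R^2)$. It remains to prove (16). The estimates below are uniform over blocks and starting points.

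*The case $n\ge3$.* By Proposition 1, there is a profile $a$ with $\gamma J(a)<1$ and $cS(a)<1$. Let $\ell$ be its length, and thin at $(t,y)$ with $y\in A$. Here $1-\bar a_i=O(T^{-n/2})$. By (9) and Markov's inequality, there is a $c'>0$ such that

$$\tilde{\mathbb P}\big(1-cZ_{t,e}1(y)\ge c'\big)\ge c'.$$

By (10), $\log\Phi/\log T\to\gamma J(a)$ in $\tilde{\mathbb P}$-probability. The displayed event therefore has $\mathbb P$-probability at least $T^{-\gamma J(a)-o(1)}$. In (8) we have $Y_t(y)\ge(1-cZ_{t,e}1(y))^+$. So (16) holds for any $0<\alpha<1-\gamma J(a)$.

*The case $n=2$.* Choose $K>3$ with $c\,e^{-\eta K'/K}<1$, where $K'=K-3$. Put

$$\alpha=1/K,\qquad\ell_0=0,\qquad\ell_k=\lfloor T^{k/K}\rfloor\ (k\ge1),\qquad\ell_*=\ell_{K'},\qquad\ell=2\ell_*.$$

We use the profile

$$a_i(w)=1-\lambda p_i(w)\mathbf 1\{|w|\le R\},\qquad i\le\ell_*,\qquad\lambda=4\pi\eta/\log T.$$

For $i\le j$, Gaussian integration gives

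$$E[p_i(W_i)]=\frac1{4\pi i},\qquad E[p_i(W_i)p_j(W_j)]=\frac1{4\pi^2i(4j-i)}.$$

The covariance is thus $O(j^{-2})$, and $\lambda\sum_ip_i(W_i)\to\eta K'/K$ in probability. The truncation at $R$ is negligible and $\lambda\to0$, so $S(a)\to e^{-\eta K'/K}$.

Let $t\le r<t+\ell_*$ and $|w-y_0|\le2R$, and thin at $(r,w)$. Then $1-\bar a_i=O(1/(T\log T))$. Consequently $\prod_i\bar a_i\to1$ and $\sum_ib(1-\bar a_i)^2\to0$.

For $1\le k\le K'$, let $\Phi_k(r,w)$ be the factor of $\Phi$ from the layers $r+\ell_{k-1}+1,\dots,r+\ell_k$. By (10), its logarithm has $\tilde{\mathbb P}$-variance $O(\log T)$ and $\tilde{\mathbb P}$-mean

$$(1+o(1))\,\gamma(\log T)^2\,\frac{\lambda^2}{2}\,\frac{\log T}{4\pi K}=(1+o(1))\frac{\log T}{K}.$$

By (9), there is again a $c'>0$ with $\tilde{\mathbb P}(1-cZ_{r,e}1(w)\ge c')\ge c'$.

Put $\varepsilon=1/(8K^2)$. Let $\Gamma_r(w)$ be the indicator of the event

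$$1-cZ_{r,e}1(w)\ge c',\qquad\Phi_k(r,w)\ge T^{1/K-\varepsilon}\ \text{ for all }k\le K',$$

and set $\Gamma_r(w)=0$ for $|w-y_0|>2R$. Changing measure gives the lower bound, and Markov's inequality the upper bound, in

$$T^{-K'/K-o(1)}\le E\Gamma_r(w)\le T^{-K'(1/K-\varepsilon)},\qquad|w-y_0|\le2R.\tag{17}$$

For $0<\theta\le1$, recursion (8) implies $Y_r\ge c'\theta\Gamma_r+(1-\theta\Gamma_r)\hat P_{r+1}Y_{r+1}$. Iterate this, and use $\prod(1-\theta\Gamma_i)\ge1-\theta\sum\Gamma_i$ along each chain of nodes. For $y\in A$ we obtain $Y_t(y)\ge c'(\theta F_1-\theta^2F_2)$, where

$$F_1=\sum_rZ_{t,r}\Gamma_r(y),\qquad F_2=\sum_{i<r}Z_{t,i}\big(\Gamma_i\,Z_{i,r}\Gamma_r\big)(y),$$

and the indices range over $t,\dots,t+\ell_*-1$. Since $\Gamma_r$ depends only on layers after $r$, (17) gives $EF_1\ge T^{-o(1)}$.

For $F_2$, suppose $\ell_j\le r-i<\ell_{j+1}$ and $|w-y_0|\le2R$. We use

$$\Gamma_i(w)\le T^{-j(1/K-\varepsilon)}\prod_{k\le j}\Phi_k(i,w).$$

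The right side involves only layers $i+1,\dots,r$, which are independent of $\Gamma_r$. By (9), $E[Z_{i,r}1(w)\prod_{k\le j}\Phi_k(i,w)]\le2$. Hence

$$EF_2\le2\ell_*T^{-K'(1/K-\varepsilon)}\sum_{j<K'}\ell_{j+1}T^{-j(1/K-\varepsilon)}\le2KT^{5/(4K)}.$$

With $\theta=T^{-3/(2K)}$ we get $EY_t(y)\ge T^{-3/(2K)-o(1)}$. Since $N$ is of order $T^{2/K}$, (16) follows from (8). □

**Proof of Theorem 2:** *Lower bound.* Fix $\varepsilon>0$. By Lemma 4 and compactness, $u_t\ge H_t-o(1)$ uniformly for $t\le(1-\varepsilon)T$. If $\beta=\infty$, this holds because $u_t\ge h_t$. The process $u_t(W_t)$ is a supermartingale, so

$$E\hat Q\ge E[H_\tau(W_\tau)]-o(1)$$

for all integer-valued stopping times $\tau\le(1-\varepsilon)T$. The function $H$ is bounded and uniformly continuous. Rounding stopping times up to the grid, capping them, and letting $\varepsilon\to0$ gives

$$\liminf E\hat Q\ge Q(H).\tag{18}$$

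*Upper bound.* Fix $\varepsilon>0$. Choose $\varepsilon'\in(0,1)$ so that extending the maturity to $1+\varepsilon'$ raises $Q(H)$ by at most $\varepsilon$. With $e=\lfloor(1+\varepsilon')T\rfloor$ and $U_{e+1}=\hat U_{e+1}=0$, define

$$U_t=\max(H_t+\varepsilon,PU_{t+1}),\qquad d_t=U_t-PU_{t+1}\ge0,\qquad\hat U_t=d_t+\hat P_{t+1}\hat U_{t+1}.$$

Then $E\hat U_t=U_t\le M:=\sup H+\varepsilon$, and $U_0(0)\le Q(H)+2\varepsilon$.

Let $D$ be $\sqrt T$ times a large fixed ball. Define $V_t$ and $\hat V_t$ as in Lemma 1, with sources $d_t\mathbf 1_D$. Then $\hat V_t\le\hat U_t$, and $U_t(y)-V_t(y)$ is at most $M$ times the probability that the walk from $(t,y)$ leaves $D$ by date $e$. We take the ball so large that $U_t(y)-V_t(y)\le\varepsilon/2$ whenever $y/\sqrt T$ is within distance one of the origin or of the spatial support of $h$. On $D$ the intensity is at least a constant times $(b/\kappa)L$.

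We claim that

$$\sup_{t\le T,\;y}\mathbb P\big(\hat U_t(y)<h_t(y)\big)=o(1/T).\tag{19}$$

By compactness, it suffices to treat sequences for which $(t/T,y/\sqrt T)$ converges to a point $(s,x)$ in the support of $h$.

Suppose first that $\beta<\infty$. Choose $z<1/\Lambda(\gamma)$ and $c>0$ with $z(H(s,x)+\varepsilon/2)\ge h(s,x)+2c$. Take $\ell$ and $\rho$ from Lemma 3. Then

$$\hat U_t(y)\ge F:=\int\rho\,\hat V_{t+\ell+1}\,d\xi_{t+\ell+1}.$$

Condition on the layers that determine $\rho$. Outside an event of probability $o(1/T)$, Lemma 1 applies with $\mu\ge h_t(y)+c$ and $v\le C\delta/\log T$, where $C$ does not depend on $\delta$. For small $\delta$, the conditional probability that $F<h_t(y)$ is then at most $T^{-2}$.

If $\beta=\infty$, apply Lemma 1 directly with $k=t+1$ and $\rho=p_1(\cdot-y)$. Now $\mu\ge h_t(y)+\varepsilon/2-o(1)$ and $v=o(1/\log T)$. This proves (19) in both cases.

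Since $\hat U_t\ge\hat P_{t+1}\hat U_{t+1}$, we have for $t<T$

$$(\hat Q_t-\hat U_t)^+\le(h_t-\hat U_t)^++\hat P_{t+1}(\hat Q_{t+1}-\hat U_{t+1})^+.$$

Taking expectations, iterating, and using (19) gives $E(\hat Q-\hat U_0(0))^+\to0$.

Lemma 1 with $k=1$ and $\rho=p_1$ has $v\to0$. Thus $E(V_0(0)-\hat V_0(0))^+\to0$. As $E\hat V_0(0)=V_0(0)$, the difference tends to zero in $L^1$. The nonnegative variable $\hat U_0(0)-\hat V_0(0)$ has mean at most $\varepsilon/2$, and $V_0(0)\le Q(H)+2\varepsilon$. Hence $\limsup E(\hat Q-Q(H))^+\le3\varepsilon$. Since $\varepsilon$ is arbitrary, this and (18) prove (6). □

**Proof of Corollary 1:** The estimator is convex in each $\xi_t$ separately. For a layer of $b+1$ nodes, $\xi_t$ is the average of the measures built from its subsets of $b$ nodes. Jensen's inequality, applied one layer at a time, shows that $E\hat Q$ is nonincreasing in $b$.

Suppose $b\le\beta\kappa$ along a subsequence, with $0<\beta<\infty$. Let $g^*$ be the maximum of $g$ on the support of $h$. By Theorem 2, along this subsequence,

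$$\liminf E\hat Q\ge\Lambda(\beta g^*)\,Q(h)>Q(h).$$

This proves necessity. Letting $\beta\to0$ proves the last assertion. Sufficiency is the case $\beta=\infty$ of Theorem 2. □
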